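\documentclass[envcountsame]{llncs}
\usepackage{times,amsmath,amssymb,framed}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\res}[1]{\langle #1\rangle}
\newcommand{\band}{\mathbin{\&}}
\newcommand{\bor}{\mathbin{|}}
\newcommand{\bnot}{{\sim}}
\newcommand{\ite}{\mathsf{ite}}
\newcommand{\low}{\mathsf{low}}
\newcommand{\tree}{\mathsf{tree}}
\newcommand{\less}{\mathsf{less}}
\newcommand{\minval}{\mathsf{minval}}
\newcommand{\hasroot}{\mathsf{hasRoot}}
\begin{document}

\title{Every Polynomial Bit-Vector Literal Has\\ a Width-Independent Invertibility Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An invertibility condition is a quantifier-free formula that holds exactly when a bit-vector literal can be solved for a given variable. The conditions used in SMT solvers require the variable to occur once. We show that this restriction is unnecessary for the ring operators. Every equality, disequality, or signed or unsigned inequality between two polynomials with symbolic coefficients has an invertibility condition given by one formula for all bit-widths, even when several variables are eliminated together. The formula computes at a fixed multiple of the original width. For one variable and degree $d$ there is such a formula of size $d^{O(1)}$, if subterms are shared and the numeral $\lceil\sqrt n\,\rceil$ is available at width $n$. The construction includes a test for roots modulo $2^n$ whose number of integer operations is polynomial in $d$ and independent of $n$. Unless $\mathrm P=\mathrm{NP}$, none of this extends to conjunctions of two inequalities.
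\end{abstract}

\section{Introduction}

Solvers for Satisfiability Modulo Theories (SMT) usually handle a quantified bit-vector formula by instantiating it, and their success depends on finding good symbolic instances. Niemetz, Preiner, Reynolds, Barrett and Tinelli~\cite{cav18,fmsd21} obtain such instances from \emph{invertibility conditions}. For example, $x\cdot s\approx t$ has a solution $x$ exactly when $(-s\bor s)\band t\approx t$. At any fixed width $n$ a quantifier can be expanded into $2^n$ cases. The value of this condition is that it stays the same as $n$ grows.

Their conditions treat one operator applied to one occurrence of $x$. If rewriting cannot merge several occurrences, their procedure replaces all but one by a model value, and it may then need many instances. They name conditions for some non-linear literals as future work. We ask whether \emph{every} literal built from the ring operators has a width-independent condition.

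There are reasons to doubt it. The literal $s_1\cdot x+t_1<_u s_2\cdot x+t_2$ already asks for a lattice point in a triangle, which one would normally find by a Euclidean iteration whose length grows with $n$. In higher degree, roots are normally lifted from the low bits upwards, while the order is decided by the high bits. The answer is nevertheless yes, because one can decide that a solution exists without finding one.

Our \emph{contributions} are as follows.
\begin{itemize}
\item We prove that every comparison of two polynomials, in any number of variables, has a computable width-independent invertibility condition (Theorem~\ref{thm:many}). It uses standard operators at a fixed multiple of the width.
\item For one variable and degree $d$ we construct a condition of size $d^{O(1)}$, with shared subterms and the numeral $\lceil\sqrt n\,\rceil$ (Theorem~\ref{thm:one}). For this we decide whether a polynomial has a root modulo $2^n$ in $d^{O(1)}$ operations on integers of $d^{O(1)}n$ bits, counting the $2$-adic valuation as an operation (Theorem~\ref{thm:root}).
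\item For the affine literal above we give a short closed form, which also counts the solutions (Proposition~\ref{prop:affine}).
\item We show that a conjunction of two inequalities in one variable, one affine and one quadratic, has no such condition unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:two}).
\end{itemize}

\noindent\emph{Related work.}
Many of the conditions of~\cite{cav18} were later proved for all widths, automatically~\cite{cade19} or in Coq~\cite{frocos23}. PolySAT~\cite{polysat} reasons about polynomial inequalities at the word level. For the affine literal above it excludes an interval around a sample value of $x$, and for non-linear conflicts it uses lemmas, linearization and finally bit-blasting. John and Chakraborty~\cite{jc16} eliminate quantifiers from linear modular constraints with numeric coefficients. Ajtai~\cite{ajtai} showed that, over the instruction set of a word RAM, some existential formula has no quantifier-free equivalent of bounded depth.

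For \emph{equations}, and without a size bound, our result is a short consequence of Macintyre's quantifier elimination for $p$-adic fields~\cite{macintyre}. That theorem does not cover the bit-vector order, which is not $2$-adically definable. The treatment of the order and the polynomial size bound are, to our knowledge, new. Roots modulo $p^n$ can be found or counted in time polynomial in $d$ and $n$~\cite{blq,dms}, but these algorithms perform a number of steps that grows with $n$. We use their subdivision of the domain only to a depth bounded in terms of $d$. To go deeper we anchor solutions at roots of derivatives, as Cohen does~\cite{cohen}, and handle those roots by a $2$-adic version of Thom encodings~\cite{costeroy} and incremental sign determination~\cite{bkr}. A $p$-adic analogue of Thom's lemma appears in~\cite{svdd}, and Newton polygons are used to compute with implicit roots in~\cite{klp}. We prove the quantitative versions that we need.

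\section{Preliminaries}

We use the SMT-LIB theory of fixed-size bit-vectors with the notation of~\cite{cav18}, and identify a vector of width $n$ with an integer in $[0,2^n)$.

\begin{definition}[Polynomial Literal]
A \emph{polynomial literal} of degree $d\ge1$ in $\boldsymbol x=(x_1,\dots,x_m)$ has the form $p\bowtie q$. Here $\bowtie$ is $\approx$, $\not\approx$ or one of the eight signed and unsigned inequalities, and $p,q$ are polynomials of degree at most $d$ in each $x_i$. Their coefficients are distinct variables, for which any terms without $\boldsymbol x$ may be substituted.
\end{definition}

Since $\bnot u=-1-u$ and $u\ll s=u\cdot(1\ll s)$, this covers every literal in which $\boldsymbol x$ is reached only through $+$, $-$, $\bnot$, $\cdot$ and the left operand of $\ll$.

\begin{definition}[Width-Independent Condition]\label{def:wi}
A \emph{width-independent formula} consists of an integer $W\ge1$ and a quantifier-free expression, neither of which depends on $n$. At width $n$ its terms have width $Wn$. Its leaves are $0$, $1$, and the zero-extensions of the $n$-bit variables and of the $n$-bit constant $\bnot0$. Its inner nodes are Boolean connectives, $\ite$, comparisons, and arithmetic, bitwise and shift operators. Its \emph{size} is $W$ plus the number of distinct subexpressions. It is an \emph{invertibility condition} for $\boldsymbol x$ in $\ell$ if it does not contain $\boldsymbol x$ and is equivalent to $\exists\boldsymbol x.\,\ell$ for every $n\ge1$.
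\end{definition}

Zero-extension is concatenation with zeros, so these formulas stay within the signature of~\cite{cav18}, together with $\ite$. Some conditions there also mention the numeral $n$. In the same spirit, a formula \emph{with the numeral $\lceil\sqrt n\,\rceil$} may use that number as one more leaf.

It suffices to treat $\approx$ and $<_u$. Signed comparisons become unsigned when $2^{n-1}$ is added to both sides. The other relations are disjunctions of $p<_uq$, $q<_up$ and $p\approx q$, and $\exists$ distributes over disjunction.

\medskip\noindent\emph{2-adic notation.}
We let $\boldsymbol x$ range over the $2$-adic integers $\Z_2$, and write $\res z\in[0,2^n)$ for the residue of $z$ modulo $2^n$. Let $\Omega$ be an algebraic closure of $\Q_2$, with valuation $v$, where $v(2)=1$ and $v(0)=\infty$. For a polynomial $F$, let $v(F)$ be the least valuation of a coefficient. Then $v(FG)=v(F)+v(G)$. We define $f^{[j]}$ by $f(X+Y)=\sum_jf^{[j]}(X)Y^j$. For $j\ge1$ we have $v(j)\le v(j!)\le j-1$. With $\Delta F=F(X+1)-F(X)$, Newton's formula reads
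\begin{equation}\label{eq:newton}
F=\sum_{j=0}^{\deg F}(\Delta^jF)(0)\binom Xj .
\end{equation}

\noindent\emph{From algorithms to formulas.}
Our algorithms run on a machine with integer registers. The input consists of $2^n$ and some $n$-bit coefficients. The machine has indirect addressing, comparisons, $+$, $-$, $\cdot$, floor division, and $\low(z)=2^{v(z)}$ with $\low(0)=0$. It also has two \emph{exponent instructions}, $z\mapsto v(z)$ for $z\ne0$ and $z\mapsto2^z$ for $z\ge0$. An algorithm has \emph{cost} $S\ge2$ if its program has at most $S$ lines and, for all $n$ and all inputs, it takes at most $S$ steps, uses addresses below $S$, and stores only numbers of absolute value below $2^{Sn}$.

\begin{lemma}\label{lem:compile}
A decision algorithm of cost $S$ can be translated, in time $S^{O(1)}$, into an equivalent width-independent formula with the numeral $\lceil\sqrt n\,\rceil$. The numeral is not needed if the algorithm uses no exponent instructions.
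\end{lemma}

\begin{proof}
Take $W=4S^2+2$ and represent registers in two's complement. The input $2^n$ is one more than the zero-extension of $\bnot0$. Apart from addressing and $v$, each instruction is a term of constant size. In particular, $\low(z)=z\band-z$ and $2^z=1\ll z$. The registers and program counter after a step are obtained from those before it by $S^{O(1)}$ applications of $\ite$, so we can unroll the $S$ steps.

For $v$ we use a word-level technique in the style of~\cite{fw}. Let $K=S\lceil\sqrt n\,\rceil$, so that $Sn\le K^2\le4S^2n$. Write $P=\low(z)=2^{iK+j}$ with $0\le i,j<K$. Put
\[
A=2^K-1,\qquad U=\frac{2^{K(K-1)}-1}{2^{K-1}-1},\qquad V=\frac{2^{K^2}-1}{A},
\]
and $\Lambda(y)=((y-1)\div A)\bmod A$. For $0\le l<K$ we have $\Lambda(2^{lK})=l$. Now $J=P\bmod A$ equals $2^j$, so $i=\Lambda(P\div J)$. The ones of $JU$ are at the positions $j+l(K-1)$ for $0\le l<K$, and such a position is a multiple of $K$ only for $l=j$. Hence $(JU)\band V=2^{jK}$ and $j=\Lambda((JU)\band V)$. All these numbers are at most $2^{K^2}$. \qed
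\end{proof}

\section{Reducing Inequalities to Equations}

This section shows that the order matters only in a limited way. We start from the observation that $u<_uw$ holds exactly when subtracting $w$ from $u$ borrows:
\begin{equation}\label{eq:borrow}
\res w+\res{u-w}-\res u=
\begin{cases}2^n&\text{if }\res u<\res w,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Averaging this identity expresses the probability of $p<_uq$ through the three separate means of $\res p$, $\res q$ and $\res{p-q}$. The joint distribution of $p$ and $q$ is not needed. For affine polynomials this already solves the problem.

\begin{proposition}\label{prop:affine}
Let $\sigma(s,t)=(-s\bor s)+2\,(t\band\bnot(-s\bor s))$, with the outer sum and product taken in $\Z$. The literal $s_1\cdot x+t_1<_us_2\cdot x+t_2$ has exactly
\[
\tfrac12\bigl(\sigma(s_2,t_2)+\sigma(s_1-s_2,\,t_1-t_2)-\sigma(s_1,t_1)\bigr)
\]
solutions. Hence $\sigma(s_1,t_1)<\sigma(s_2,t_2)+\sigma(s_1-s_2,\,t_1-t_2)$, evaluated with two extra bits, is an invertibility condition.
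\end{proposition}

\begin{proof}
Let $\lambda=2^{\min(v(s),n)}$. Then $-s\bor s=2^n-\lambda$, and for uniform $x$ the residue $\res{sx+t}$ is uniform on the class of $t$ modulo $\lambda$. Its mean is therefore $(t\bmod\lambda)+(2^n-\lambda)/2=\sigma(s,t)/2$. Now average~\eqref{eq:borrow}. \qed
\end{proof}

For $s_1=t_2=0$ the condition simplifies to $t_1<_u(-s_2\bor s_2)$, which is the one given in~\cite{cav18} for $x\cdot s_2>_ut_1$.

\subsection{Subdividing the Domain}

A \emph{ball of level} $k\ge0$ is a set $B=a+2^k\Z_2$ with $0\le a<2^k$. For $f\in\Z[X]$ let
\[
e(f,B)=\min_{j\ge1}\bigl(v(f^{[j]}(a))+jk\bigr),\qquad \lambda(f,B)=2^{\min(e(f,B),n)} .
\]
Then $f$ is constant modulo $\lambda(f,B)$ on $B$. For $f$ in any number of variables, let $e(f)=v(f-f(0))$. In one variable, $e(f,B)\ge e(f)+k$. We call $f$ \emph{regular} on $B$ if $f$ is constant or
\[
v(f'(a))+k<v(f^{[j]}(a))+jk\qquad\text{for all }j\ge2 .
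\]

\begin{lemma}\label{lem:regular}
Let $f$ be regular on $B$, let $\lambda=\lambda(f,B)$, and let $x$ be uniform on $B$. Then $\res{f(x)}$ is uniform on the residues congruent to $f(a)$ modulo $\lambda$. Its mean is
$\mu(f,B)=(f(a)\bmod\lambda)+(2^n-\lambda)/2$.
\end{lemma}

\begin{proof}
This is clear for constant $f$. Otherwise $f(a+2^kY)=f(a)+c\,(Y+2H(Y))$ with $v(c)=e(f,B)$ and $H\in\Z_2[Y]$. The map $y\mapsto y+2H(y)$ is an isometry of $\Z_2$, so it permutes the residues modulo every power of $2$. \qed
\end{proof}

\begin{lemma}\label{lem:few}
A polynomial of degree at most $d$ fails to be regular on at most $2d$ balls of each level.
\end{lemma}

\begin{proof}
Let $f$ be non-constant and $k\ge1$. Suppose that $v(\beta-a)<k-1$ for every root $\beta\in\Omega$ of $f'$. The coefficient of $X^{j-1}$ in
\[
f'(a+X)/f'(a)=\prod_\beta\bigl(1-X/(\beta-a)\bigr)
\]
is $jf^{[j]}(a)/f'(a)$. For $j\ge2$ its valuation thus exceeds $-(j-1)(k-1)$. Since $v(j)\le j-1$, it follows that $f$ is regular on $a+2^k\Z_2$. So every irregular ball of level $k$ has $v(\beta-a)\ge k-1$ for some $\beta$, and each $\beta$ determines $a$ modulo $2^{k-1}$. \qed
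\end{proof}

Let $\tree_L(f_1,\dots,f_t)$ be the partition of $\Z_2$ obtained by repeatedly halving any ball of level less than $L$ on which some $f_i$ is not regular. By Lemma~\ref{lem:few} it has at most $2dtL+1$ balls. Each of them has level $L$, or all the $f_i$ are regular on it.

\subsection{Bounding the Depth}

The next lemma shows that a depth independent of $n$ is enough. For polynomials of degree at most $d$ in each of $m$ variables, we fix
\[
L=12(d+1)^m .
\]

\begin{lemma}\label{lem:spread}
Let $f,p,q$ be such polynomials with integer coefficients.
\begin{enumerate}
\item The least value of $\res{f(\boldsymbol x)}$ is less than $2^{e(f)+L}$.
\item If $e(p)$, $e(q)$ and $e(p-q)$ are all at most $n-L$, then $p<_uq$ has a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=(d+1)^m$. The substitution $x_i=X^{(d+1)^{i-1}}$ maps distinct monomials to distinct monomials, and so preserves $e$. We may therefore assume that the polynomials are univariate of degree at most $D$.

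We claim that any three non-constant $f_1,f_2,f_3$ are regular on a common ball $B$ with $e(f_i,B)\le e(f_i)+L-2$. Put $F_i=(f_i-f_i(0))/2^{e(f_i)}$. It has an odd coefficient at some $X^j$ with $1\le j\le D$, so $v(F_i')\le D-1$. Thus $P=F_1'F_2'F_3'$ has degree and valuation at most $3D-3$. In~\eqref{eq:newton}, $(\Delta^jP)(0)$ is an integer combination of $P(0),\dots,P(j)$, and $v(j!)\le3D-3$. Hence some $a\in\{0,\dots,3D-3\}$ has $v(P(a))\le6D-6$. Take $k=6D-5$ and $B=a+2^k\Z_2$. Then $v(F_i'(a))+k<2k$, so $f_i$ is regular on $B$, and $e(f_i,B)\le e(f_i)+12D-11$. This proves the claim.

Part 1 is trivial for constant $f$. Otherwise apply the claim with all $f_i=f$. By Lemma~\ref{lem:regular}, $\res f$ takes a value below $\lambda(f,B)$.

For Part 2, apply the claim to $p$, $q$ and $p-q$. Each has $\lambda\le2^{n-2}$ on $B$, so each of the three means is within $2^{n-3}$ of $2^{n-1}$. The mean of~\eqref{eq:borrow} over $B$ is then at least $2^{n-1}-3\cdot2^{n-3}>0$. \qed
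\end{proof}

If Part 2 does not apply, one of $p$, $q$ and $p-q$ has $e>n-L$. That polynomial is constant modulo $2^n$ once $\boldsymbol x$ is fixed modulo $2^L$, and the literal then has a constant on one side:
\begin{equation}\label{eq:onesided}
\res p<\res q\iff
\begin{cases}
\res p<c&\text{if }\res q=c\text{ or }\res{p-q}=c,\\
\res{-1-q}<\res{-1-c}&\text{if }\res p=c .
\end{cases}
\end{equation}
The case $\res{p-q}=c$ follows from~\eqref{eq:borrow}, and the other two are immediate.

Figure~\ref{fig:less} turns this into a procedure for one variable. It calls a test $\hasroot(f)$ for whether $\res{f(x)}=0$ has a solution. Coefficients are reduced modulo $2^n$ before each call.

\begin{figure}[t]
\begin{framed}
\noindent$\minval(f)$:
\begin{enumerate}
\item For each ball $B=a+2^k\Z_2$ of $\tree_L(f)$, let $c_B=f(a)\bmod\lambda(f,B)$.
\item Return the least $c_B$ such that $\hasroot(f-c_B)$ holds.
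\end{enumerate}
\noindent$\less(p,q)$:
\begin{enumerate}
\item If $e(p),e(q),e(p-q)\le n-L$, accept.\\
Otherwise choose $f$ among $p$, $q$, $p-q$ with $e(f)>n-L$.
\item For each ball $B=a+2^k\Z_2$ of $\tree_L(p,q,p-q)$, with $c=\res{f(a)}$:
\begin{enumerate}
\item if all three are regular on $B$, accept if $\mu(q,B)+\mu(p-q,B)>\mu(p,B)$;
\item else if $f$ is $p$, accept if $\minval(-1-q(a+2^LY))<\res{-1-c}$;
\item else accept if $\minval(p(a+2^LY))<c$.
\end{enumerate}
\item Reject.
\end{enumerate}
\end{framed}
\caption{Deciding $\exists x.\,p<_uq$ in one variable, with $L=12(d+1)$.}
\label{fig:less}
\end{figure}

\begin{proposition}\label{prop:less}
$\minval(f)$ returns the least value of $\res{f(x)}$, and $\less(p,q)$ accepts if and only if $p<_uq$ has a solution. Both have cost $d^{O(1)}$ if $\hasroot$ does.
\end{proposition}

\begin{proof}
For $\minval$ it suffices to show that the least value $y$ is one of the $c_B$. Let $y$ be attained on the ball $B$, so that $y\bmod\lambda(f,B)=c_B$. If $f$ is regular on $B$, then $c_B$ is attained, and so $y=c_B$. Otherwise $B$ has level $L$, and $e(f,B)\ge e(f)+L$. Lemma~\ref{lem:spread}(1) then gives $y<\lambda(f,B)$, and again $y=c_B$.

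In $\less$, Step 1 is justified by Lemma~\ref{lem:spread}(2). Step 2(a) decides whether $B$ contains a solution, by Lemma~\ref{lem:regular} and~\eqref{eq:borrow}. In the other cases $B$ has level $L$, so $\res f=c$ on $B$, and~\eqref{eq:onesided} applies.

Each partition has $O(d^2)$ balls, and their centers have $O(d)$ bits. The polynomials evaluated at them give numbers of $n+O(d^2)$ bits. \qed
\end{proof}

\section{Invertibility Conditions in One Variable}

It remains to implement $\hasroot$. We begin with the literal that is used in~\cite{cav18} to illustrate the replacement of $x$ by model values.

\begin{example}
Consider $x\cdot(x+s)\approx t$. For odd $s$ the left side is always even, and by Lemma~\ref{lem:regular} it takes every even value on $2\Z_2$. For even $s$, the literal says that $(x+s/2)^2$ equals $u=t+(s\gg1)\cdot(s\gg1)$. A non-zero residue is a square exactly when its lowest one is at an even position and the next two bits, where present, are zero. With $l=u\band-u$, the condition is
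\[
\ite\bigl(s\band1\approx1,\ \ t\band1\approx0,\ \
u\approx0\lor((l-1)\bmod3\approx0\land u\band(6\cdot l)\approx0)\bigr).
\]
\end{example}

In this example we recentered the polynomial at the root of its derivative, after which only a valuation and a few leading digits mattered. We do the same in general. The roots of the derivatives are now algebraic numbers, and we never expand them to $n$ digits.

\subsection{Evaluating Polynomials at Implicit Roots}

For $M\ge1$, an \emph{$M$-float} is $0$ or a number $2^eu$ with $e\in\Z$, $u$ odd and $0<u<2^M$. An element $z\in\Omega$ \emph{matches} the $M$-float $\rho$ if $z=\rho(1+\epsilon)$ with $v(\epsilon)>M-1$. Every $z\in\Omega$ matches at most one $M$-float. Every $z\in\Q_2$ matches exactly one, and then $v(z)=v(\rho)$ and $v(z-\rho)\ge v(\rho)+M$.

Over the reals, a root is determined by the signs of the derivatives at it. Here floats take the place of signs.

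\begin{lemma}\label{lem:thom}
Let $g\ne0$ have degree at most $d$, let $\alpha,\beta\in\Omega$ be roots of $g$, and let $M\ge d$. If $g^{[j]}(\alpha)$ and $g^{[j]}(\beta)$ match the same $M$-float for each $j=1,\dots,d$, then $\alpha=\beta$.
\end{lemma}

\begin{proof}
Suppose that $\delta=\beta-\alpha\ne0$, and let $G(X)=g(\alpha+\delta X)\ne0$. The coefficients of $G(X)$ are $g^{[j]}(\alpha)\delta^j$, and those of $G(X+1)$ are $g^{[j]}(\beta)\delta^j$. Both constant terms vanish. The other corresponding coefficients differ by factors $1+\epsilon_j$ with $v(\epsilon_j)>d-1$. Hence $v(\Delta G)>v(G)+d-1$. On the other hand, $G(0)=0$, and $v((\Delta^jG)(0))\ge v(\Delta G)$ for $j\ge1$. So~\eqref{eq:newton} gives $v(G)\ge v(\Delta G)-(d-1)$, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:digits}
Let $g\ne0$ and $h_1,\dots,h_t$ be integer polynomials of degree at most $d$ with $b$-bit coefficients, and let $M\ge d$. We can list the tuples of $M$-floats matched by $(h_1(\gamma),\dots,h_t(\gamma))$, as $\gamma$ ranges over the roots of $g$ in $\Q_2$. This takes $(t+M)^{O(1)}$ steps on numbers of $(t+M)^{O(1)}b$ bits.
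\end{lemma}

\begin{proof}
Assume that $g$ is non-constant, with leading coefficient $c$. Append $g^{[1]},\dots,g^{[d]}$ to the list of the $h_j$. Below, $\alpha$ ranges over the roots of $g$ in $\Omega$, with multiplicity. For $U\in\Z[\frac12][X,T]$ of degree at most $d$ in $X$, put
\[
R(U)=c^d\prod_\alpha U(\alpha,T).
\]
This is a Sylvester determinant of order at most $2d$. After clearing a power of $2$, we can compute it by a division-free algorithm~\cite{berkowitz}. The number of steps is polynomial in $d$ and the degree in $T$, and bit lengths grow by a polynomial factor.

\smallskip\noindent\emph{A simultaneous test.}
Given $u_1,\dots,u_i\in\Z[\frac12][X]$ of degree at most $d$, we can decide whether some $\alpha$ has $v(u_j(\alpha))>0$ for all $j$. Let $U=\sum_{j=1}^iu_j(X)T^j$. Then $v(U(\alpha,T))=\min_jv(u_j(\alpha))$, and $v(1+U(\alpha,T))$ is the minimum of this number and $0$. Therefore
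\[
v(R(U))-v(R(1+U))=\sum_\alpha\max\bigl(0,\ \min_jv(u_j(\alpha))\bigr),
\]
which is positive, or infinite, exactly when such an $\alpha$ exists.

\smallskip\noindent\emph{Testing for matches.}
For a polynomial $h$ in the list, write $R(T-h)=\sum_i\chi_iT^i$. Its roots are the $h(\alpha)$. If $h(\alpha)\ne0$, two of the terms $\chi_ih(\alpha)^i$ have the same finite valuation. So $v(h(\alpha))$ lies in the set
\[
E_h=\bigl\{(v(\chi_i)-v(\chi_j))/(j-i)\ :\ i<j,\ \chi_i\chi_j\ne0\bigr\}.
\]
This set has $O(d^2)$ elements, of absolute value $d^{O(1)}b$. Let $e^+$ be the least non-negative integer that bounds it from above. Then $h(\alpha)$ matches $0$ if and only if $v(h(\alpha)/2^{e^+})>0$. It matches the $l$-float $\rho=2^eu$ if and only if $v((h(\alpha)-\rho)/2^{e+l-1})>0$. The simultaneous test thus decides whether a given partial tuple of floats is matched at a single $\alpha$.

\smallskip\noindent\emph{Enumeration.}
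For each $h$ we first list the $l$-floats matched by some $h(\alpha)$, for $l=1,\dots,M$. For $l=1$ the candidates are $0$ and the $2^e$ with $e\in E_h\cap\Z$. A number that matches the $(l+1)$-float $2^eu$ also matches the $l$-float $2^e(u\bmod2^l)$. So each survivor gives at most two candidates for the next round, and at most $d$ survive each round. We then build tuples one coordinate at a time, keeping those matched at some $\alpha$. Again at most $d$ survive each round. The number of tests is polynomial, and each is on numbers of the stated length.

\smallskip\noindent\emph{Rationality.}
Every root in $\Q_2$ matches a complete tuple. Conversely, let $\alpha$ match one, and let $\tau$ be an automorphism of $\Omega$ over $\Q_2$. It preserves $v$ and fixes all floats, so the root $\tau(\alpha)$ matches the same tuple. The tuple includes all $g^{[j]}$, so $\tau(\alpha)=\alpha$ by Lemma~\ref{lem:thom}. Hence $\alpha\in\Q_2$. We output the first $t$ coordinates of each complete tuple. \qed
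\end{proof}

\subsection{Locating Solutions}

From now on let $M=3d^3$. The next lemma places every root modulo $2^n$ in a ball, centered at a root of a derivative or at $0$, on which at most $M$ bits of $\res f$ remain undetermined.

\begin{lemma}\label{lem:locate}
Let $f\in\Z[X]$ have degree at most $d$, and let $a\in\Z_2$ satisfy $v(f(a))\ge n$. There are $k\ge0$ and $\gamma\in\Z_2$ such that
\[
a\in\gamma+2^k\Z_2,\qquad v\bigl(f(\gamma+2^kY)\bigr)\ge n-M,
\]
and $\gamma$ is $0$ or a root of a non-zero polynomial $f^{[j]}$ with $0\le j<d$.
\end{lemma}

\begin{proof}
For constant $f$ take $\gamma=k=0$. Otherwise let
\[
w_j(k)=v(f^{[j]}(a))+jk,\qquad w(k)=\min_{1\le j\le d}w_j(k).
\]
Then $1\le w(k+1)-w(k)\le d$. Translating $Y$ by an element of $\Z_2$ preserves the valuation of a polynomial. So for every $\gamma\in a+2^k\Z_2$,
\[
v(f(\gamma+2^kY))\ge\min(n,w(k)).
\]
Let $k_0\ge0$ be least with $w(k_0)\ge n$, and put $N=(2d+1)d$. Every $k\ge k_0-N$ has $w(k)\ge n-dN\ge n-M$. If $k_0\le N$, we can take $\gamma=k=0$.

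Otherwise consider the $N$ levels $k_0-N,\dots,k_0-1$. The least index attaining the minimum in $w$ is a non-increasing function of the level, with at most $d$ values. It therefore has one value $r$ on $2d+1$ consecutive levels $k-d,\dots,k+d$ in this range. For $j>r$, comparison at level $k-d$ gives $w_j(k)\ge w_r(k)+d$. For $1\le j<r$, comparison at level $k+d$ gives the same bound. Finally, $v(f(a))\ge n>w(k+d)\ge w_r(k)+d$. Hence
\[
f(a+2^kY)=c\,\bigl(Y^r+2^dH(Y)\bigr)\qquad\text{with }c\ne0,\ H\in\Z_2[Y],
\]
and so
\[
2^{k(r-1)}f^{[r-1]}(a+2^kY)=c\,\bigl(rY+2^dH^{[r-1]}(Y)\bigr).
\]
Since $v(r)<d$, the map $y\mapsto-(2^d/r)H^{[r-1]}(y)$ is a contraction of $\Z_2$. If $y$ is its fixed point, then $\gamma=a+2^ky$ is a root of $f^{[r-1]}$. This polynomial is non-zero because $f^{[r]}(a)\ne0$. \qed
\end{proof}

\begin{theorem}\label{thm:root}
There is an algorithm $\hasroot$ of cost $d^{O(1)}$ that decides whether a polynomial of degree at most $d$, with $n$-bit coefficients, has a root modulo $2^n$.
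\end{theorem}

\begin{proof}
Call the polynomial $f$. Let $g$ range over $X$ and the non-zero $f^{[j]}$ with $0\le j<d$. Apply Lemma~\ref{lem:digits} to $g$ and the list $X,f^{[0]},\dots,f^{[d]}$. The first float tells us whether the root $\gamma$ lies in $\Z_2$, and we discard the tuple if it does not. The remaining floats $\rho_0,\dots,\rho_d$ are then integers. We also discard the tuple if $v(\rho_0)<n-M$.

For each of the $O(d^2)$ tuples left, compute the least $k\ge0$ such that $v(\rho_j)+jk\ge n-M$ for all $j\ge1$. This takes $O(d)$ steps, and $k\le n$. The error in $\rho_j2^{jk}$ has valuation at least $v(\rho_j)+jk+M\ge n$, so
\[
f(\gamma+2^kY)\equiv\sum_j\rho_j2^{jk}Y^j\pmod{2^n}.
\]
With $n'=\min(n,M)$, the right side is $2^{n-n'}F(Y)$ for some $F\in\Z[Y]$. Thus $f$ has a root modulo $2^n$ in $\gamma+2^k\Z_2$ if and only if $F$ has a root modulo $2^{n'}$.

We decide the latter with $\tree_{n'}(F)$, which has $O(dM)$ balls. On each of its balls $B$, with center $a$, the values of $F$ modulo $2^{n'}$ form the whole class of $F(a)$ modulo $2^{\min(e(F,B),n')}$. This is Lemma~\ref{lem:regular} if $F$ is regular on $B$, and it is trivial if $B$ has level $n'$. We accept if one of these classes contains $0$.

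Acceptance implies that a root exists. Conversely, Lemma~\ref{lem:locate} puts any root in a ball around one of the retained $\gamma$. Our ball around $\gamma$ contains that ball, because $k$ is least. All numbers have $d^{O(1)}n$ bits. \qed
\end{proof}

\begin{theorem}\label{thm:one}
Every polynomial literal of degree $d$ in one variable has a width-independent invertibility condition with the numeral $\lceil\sqrt n\,\rceil$ that has size $d^{O(1)}$. It can be constructed in time $d^{O(1)}$.
\end{theorem}

\begin{proof}
Decide $p\approx q$ by $\hasroot(p-q)$ and $p<_uq$ by $\less(p,q)$. Both have cost $d^{O(1)}$, by Theorem~\ref{thm:root} and Proposition~\ref{prop:less}. Now apply Lemma~\ref{lem:compile}. \qed
\end{proof}

When a literal $\ell$ is written as a tree over the ring operators, its degree is at most the number of occurrences of $x$. Its condition $\phi_c$ therefore has size polynomial in that of $\ell$. By~\cite[Lemma~1]{cav18}, $\forall x.\,\neg\ell[x]$ is then equivalent to its single instance at $\varepsilon y.\,(\phi_c\Rightarrow\ell[y])$, however often $x$ occurs.

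\section{Invertibility Conditions in Several Variables}

Lemma~\ref{lem:spread} holds for any number of variables, so only the test for equations has to be replaced. We use two published results. By Macintyre's theorem~\cite{macintyre}, every first-order formula in the language of rings is equivalent over $\Q_2$ to a Boolean combination of conditions ``$h=0$'' and ``$h$ is an $N$-th power''. Here $h$ is an integer polynomial in the free variables and $N\ge2$. The first-order theory of $\Q_2$ is decidable~\cite{axkochen,cohen}, so such a combination can be found by search.

\begin{theorem}\label{thm:many}
For every polynomial literal in $\boldsymbol x=(x_1,\dots,x_m)$, one can compute a width-independent invertibility condition for $\boldsymbol x$. It does not need the numeral $\lceil\sqrt n\,\rceil$.
\end{theorem}

\begin{proof}
Fix $d$ and $m$. By Lemma~\ref{lem:compile}, it suffices to give algorithms without exponent instructions whose cost is bounded by a computable function of $d$ and $m$.

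\smallskip\noindent\emph{Equations.}
The ring $\Z_2$ is definable in $\Q_2$, as the set of $y$ for which $1+2y^3$ is a cube. Apply Macintyre's theorem to
\[
\exists\boldsymbol x\in\Z_2^m\ \exists y\in\Z_2.\ f(\boldsymbol x)=zy,
\]
whose free variables are $z$ and the coefficients of $f$. For $z=2^n$ it says that $f$ has a root modulo $2^n$. We evaluate the finitely many resulting polynomials $h$, obtaining integers of $O(n)$ bits. A non-zero integer $h=2^eu$ with $u$ odd is an $N$-th power in $\Q_2$ if and only if $N$ divides $e$ and $u$ is an $N$-th power in $\Z_2$. The first condition holds exactly when $2^N-1$ divides $\low(h)-1$. By Hensel's lemma, the second depends only on $u=h/\low(h)$ modulo $2^{2v(N)+1}$. Both tests take a fixed number of steps.

\smallskip\noindent\emph{Minima.}
The number $\lambda(f)=2^{\min(e(f),n)}$ is obtained by applying $\low$ to the non-zero coefficients of $f-f(0)$ and taking the minimum with $2^n$. Every value of $f$ is congruent to $f(0)$ modulo $\lambda(f)$. By Lemma~\ref{lem:spread}(1), the least value of $\res f$ is therefore one of
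\[
(f(0)\bmod\lambda(f))+j\,\lambda(f),\qquad0\le j<2^L .
\]
We find it by testing those below $2^n$ with the algorithm for equations.

\smallskip\noindent\emph{Inequalities.}
The condition $e(f)\le n-L$ is equivalent to $2^L\lambda(f)\le2^n$. If it holds for $p$, $q$ and $p-q$, we accept by Lemma~\ref{lem:spread}(2). Otherwise we substitute $\boldsymbol a+2^L\boldsymbol Y$ for $\boldsymbol x$, for each $\boldsymbol a\in\{0,\dots,2^L-1\}^m$. After each substitution one of the three polynomials is constant modulo $2^n$, so~\eqref{eq:onesided} reduces the literal to the computation of a minimum. \qed
\end{proof}

\section{Conjunctions of Literals}

Conditions that solve several literals at once are also proposed in~\cite{cav18}. For polynomial literals they run into an obstacle that is absent for a single literal. A second inequality can confine $x$ to an interval so short that the arithmetic simulates the integers.

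We use the theorem of Manders and Adleman~\cite{ma} that the following problem is NP-complete: given natural numbers $\alpha,\beta,\gamma$ in binary, decide whether $x^2\equiv\alpha\pmod\beta$ has a solution with $0\le x\le\gamma$. The reduction encodes the congruence by the divisibility test of Lemire, Kaser and Kurz~\cite{lkk}.

\begin{theorem}\label{thm:two}
Given $n$-bit values $a,b,s$, it is NP-complete to decide
\[
\exists x.\ \ x\le_us\ \land\ a\cdot x\cdot x+b<_ua .
\]
Unless $\mathrm P=\mathrm{NP}$, this formula has no width-independent equivalent, even with the numeral $\lceil\sqrt n\,\rceil$.
\end{theorem}

\begin{proof}
Membership in NP is clear. For hardness we may assume $\beta\ge2$. Let $\alpha'=(-\alpha)\bmod\beta$, and let $n$ be least with $2^n>\beta(\gamma^2+2\beta)$. Put $a=\lceil2^n/\beta\rceil$, $b=\res{a\alpha'}$ and $s=\gamma$. Then $a\beta=2^n+\epsilon$ with $0\le\epsilon<\beta$.

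For $0\le x\le\gamma$, write $x^2+\alpha'=u\beta+r$ with $0\le r<\beta$. Then $(u+1)\epsilon\le\gamma^2+2\beta<a$. Moreover, $a(x^2+\alpha')=u2^n+u\epsilon+ar$, and
\[
0\le u\epsilon+ar\le2^n+(u+1)\epsilon-a<2^n .
\]
Hence $\res{ax^2+b}=u\epsilon+ar$, which is less than $a$ exactly when $r=0$. The last claim follows because a fixed width-independent formula can be evaluated in time polynomial in $n$. \qed
\end{proof}

\section{Conclusion}

For a single literal over the ring operators, the existence of a width-independent invertibility condition does not depend on how often the variable occurs, on which side it occurs, or on the relation. In one variable, and with one width-dependent numeral, the condition has size polynomial in the degree. Two inequalities already prevent such a condition, unless $\mathrm P=\mathrm{NP}$.

We have not implemented these constructions. The closed forms for affine inequalities and monic quadratic equations are small enough for a solver, but the general formulas are large, and we give no explicit size bound for several variables. Short forms for other literals of low degree are a natural target for syntax-guided synthesis. Two further questions remain open: whether the numeral can be removed from Theorem~\ref{thm:one} while keeping polynomial size, and whether one equation can be combined with one inequality. The simplest case of the latter is $x\cdot s\approx1\land x<_ut$, which compares a modular inverse with a bound.

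\end{document}
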